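# Rough Densities Can Need Fewer Bins: Sharp Limits to Oversmoothing

Claude

*Autonomous unpublished manuscript*

Let the width and origin of equal bins be chosen to minimize the exact integrated mean squared error for a sample of size $n$ from a density vanishing outside $[0,1]$. Over square-integrable densities, the least number of bins in an optimal frequency polygon has exact order $n^{1/5}(\log n)^{-1/10}$. Over densities with Hölder exponent $\alpha<1$ and a fixed, sufficiently large Hölder constant, the least number in an optimal histogram has exact order $n^{\alpha/(\alpha+2)}$. Both orders lie below the oversmoothing bounds of Terrell and Scott. Those bounds remain asymptotically valid for a fixed density that is absolutely continuous (histogram) or has a square-integrable second derivative (polygon).

KEY WORDS: Histogram; Frequency polygon; Oversmoothing; Exact mean squared error.

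## 1. INTRODUCTION

Terrell and Scott (1985) showed that a smooth density requires at least $(2n)^{1/3}$ bins for its asymptotically optimal histogram, and at least $(147n/2)^{1/5}$ for its frequency polygon. They suggested that the smoothness conditions hardly matter, since rougher densities should need more bins. In this article we find the correct lower bounds for exactly optimal meshes when those conditions are removed, and we construct densities that attain them in order.

The two estimators behave differently. The histogram bound can fail by a power of $n$ for continuous unimodal densities, but it survives under absolute continuity. The polygon bound can fail even when the derivative of the density is absolutely continuous, but it never fails by more than a constant times $(\log n)^{1/10}$.

## 2. SOME EXACTLY OPTIMAL DENSITY ESTIMATES

Let $\mathcal F$ be the class of square-integrable densities that vanish outside $[0,1]$. Smoothness always refers to the whole real line. We write $\|\cdot\|$ for the $L_2$ norm, and $c,C$ for positive constants that may change from line to line.

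A mesh $M$ has edges $t_j=\tau+jh$, $j\in\mathbb Z$. Its *number of bins* $N$ counts the bins meeting $(0,1)$, so that $1/h\le N<1/h+2$. Let $Af$ be the step function of bin averages of $f$, and let $Tf$ interpolate those averages linearly at the bin centers. Both operators are contractions on $L_2$. The histogram and the frequency polygon have means $Af$ and $Tf$, and their integrated mean squared errors (IMSE) are

$$H_n(M)=\|f-Af\|^2+\frac1n\Big\{\frac1h-\|Af\|^2\Big\}=\|f\|^2+\frac1{nh}-\Big(1+\frac1n\Big)\|Af\|^2,\tag{2.1}$$

$$P_n(M)=\|f-Tf\|^2+\frac1n\Big\{\frac2{3h}-\|Tf\|^2\Big\}.\tag{2.2}$$

The quantities in braces are integrated variances, so they are nonnegative.

A mesh is *optimal* if it minimizes the IMSE over $h$ and $\tau$. Optimal meshes exist. Indeed, each IMSE is continuous, tends to infinity as $h\to0$, tends to $\|f\|^2$ as $h\to\infty$, and is less than $\|f\|^2$ for one very wide bin centered at $\frac12$.

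The asymptotic theory of (2.1) and (2.2) is due to Scott (1979, 1985) and Freedman and Diaconis (1981). Terrell and Scott (1985, Lemma 1) obtained their bounds from the inequalities

$$\|f'\|^2\ge12,\qquad \|f''\|^2\ge720,\tag{2.3}$$

valid for $f\in\mathcal F$ when $f$, respectively $f'$, is absolutely continuous. Terrell (1990) extended the method to other scale measures and estimators, again through asymptotic formulas.

For kernel estimators, Devroye and Penrod (1984) gave asymptotic lower bounds on the $L_1$ error that hold for every density. Marron and Wand (1992) compared exact and asymptotic optima, and Hjort and Ushakov (2026) gave finite-sample upper bounds on the IMSE. Simonoff and Udina (1997) studied the sensitivity of a histogram to its origin. We know of no earlier sharp lower bound on the number of bins for the classes considered here.

## 3. SHARP BOUNDS ON NUMBERS OF BINS

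The uniform density has a one-bin optimal histogram, so a histogram bound needs some continuity. Put $[g]_\alpha=\sup_{x\ne y}|g(x)-g(y)|/|x-y|^\alpha$ and $\mathcal H(\alpha,K)=\{f\in\mathcal F:[f]_\alpha\le K\}$.

**Theorem 1.** Let $0<\alpha<1$ and $K\ge5$.

(a) For $n\ge2$ and $f\in\mathcal H(\alpha,K)$, every optimal histogram satisfies
$$N+1\ge\Big\{\frac{n}{72(3K)^{2/\alpha}}\Big\}^{\alpha/(\alpha+2)}.$$

(b) For each large $n$ there is a unimodal $C^\infty$ density in $\mathcal H(\alpha,K)$ for which every optimal histogram has $N\le C_\alpha n^{\alpha/(\alpha+2)}$.

(c) Given any sequence $\gamma_n\to\infty$, there is a single unimodal density in $\mathcal H(\alpha,K)$ such that, for infinitely many $n$, every optimal histogram has $N\le\gamma_n n^{\alpha/(\alpha+2)}$.

The frequency polygon needs no continuity assumption. For $0<\alpha<1$ and $1\le p<2$, and for $g$ with an absolutely continuous derivative, put
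$$\|g\|_*=\sup|g|+[g']_\alpha+\|g''\|_{L_p}.$$
Let $f_*(x)=30x^2(1-x)^2$ on $[0,1]$. This is the smoothest density of Terrell and Scott, for which $\|f_*''\|^2=720$.

**Theorem 2.** (a) There is an absolute constant $c>0$ such that, for $n\ge3$ and $f\in\mathcal F$, every optimal frequency polygon has
$$N\ge c\,n^{1/5}(\log n)^{-1/10}.$$

Now fix $0<\alpha<1$, $1\le p<2$, and $\varepsilon>0$.

(b) For each large $n$ there is an $f\in\mathcal F$ with $\|f-f_*\|_*<\varepsilon$ for which every optimal frequency polygon has $N\le C_{\alpha,p}\,n^{1/5}(\log n)^{-1/10}$.

(c) Given any sequence $\gamma_n\to\infty$, there is a single $f\in\mathcal F$ with $\|f-f_*\|_*<\varepsilon$ such that, for infinitely many $n$, every optimal frequency polygon has $N\le\gamma_n n^{1/5}(\log n)^{-1/10}$.

The next theorem shows that the densities in parts (c) cannot be made much smoother. In particular, the endpoints $\alpha=1$ and $p=2$ must be excluded.

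**Theorem 3.** Fix $f\in\mathcal F$, and choose any optimal mesh for each $n$.

(a) If $f$ is absolutely continuous, then $\liminf N/(2n)^{1/3}\ge1$ for the histogram.

(b) If $f$ has an absolutely continuous derivative and $f''\in L_2$, then $\liminf N/(147n/2)^{1/5}\ge1$ for the frequency polygon.

Part (b), and part (a) when $f'\in L_2$, are routine extensions of the classical theory. The remaining case is not covered by the asymptotic formulas.

## 4. HISTOGRAMS OF CONTINUOUS DENSITIES

For $n\ge2$, an optimal histogram has $h\le1$. If $h>1$, at most two bins have positive probabilities, say $q$ and $1-q$. Then
$$H_n=\|f\|^2-h^{-1}\big[(1+1/n)\{q^2+(1-q)^2\}-1/n\big].$$
The bracket is positive, and some mesh of width 1 has the same probabilities. That mesh is better.

Now split each bin of a mesh into $J\ge2$ parts of width $s=h/J$, and let $A'$ be the new averaging operator. Since $\|A'f\|^2-\|Af\|^2=\|A'f-Af\|^2$, formula (2.1) shows that an optimal mesh satisfies

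$$\|A'f-Af\|^2\le 1/(ns).\tag{4.1}$$

**Lemma 1.** Let $f\in\mathcal F$ have modulus of continuity $\omega$. If $h\le1$ and $(N+1)\omega(s)\le\frac13$, then
$$\|A'f-Af\|^2\ge \frac{s}{18(N+1)}.$$

*Proof.* The $N$ bins have total length at most 3, so $\max Af\ge\frac13$. The absolute jumps $d_0,\dots,d_N$ of $Af$ therefore sum to at least $\frac23$. Each jump of $A'f$ is at most $\omega(s)$ in size. Hence the two small bins adjacent to the $j$th edge contribute at least $\frac s2\{d_j-\omega(s)\}_+^2$. These pairs of bins are disjoint, and $\sum_j\{d_j-\omega(s)\}_+\ge\frac13$. The Cauchy–Schwarz inequality completes the proof. ∎

For the examples, let $M_k$ be the mesh with edges $j/k$. For either estimator, say that $f$ has a *gap at* $(n,k)$ if the infimum of the IMSE over all meshes of width at most $1/(8k)$ strictly exceeds the IMSE of $M_k$. Every optimal mesh then has $N<8k+2$.

A gap persists under sufficiently small $L_2$ perturbations of $f$. This is because (2.1) and (2.2) are continuous in $f$, uniformly over meshes.

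**Lemma 2.** Let $F$ be a unimodal $C^\infty$ density with compact support in $(0,1)$, and let $0<\alpha<1$ and $\varepsilon>0$. For each large $n$ there is a density $f$ of the same kind, with $[f-F]_\alpha<\varepsilon$, whose histogram has a gap at $(n,k)$ for some $k\le Cn^{\alpha/(\alpha+2)}$. Here $C$ depends only on $F$, $\alpha$, and $\varepsilon$.

*Proof.* Let $\ell=\sup|F'|$, and let $v$ be the step function of averages of $F$ on $M_k$. It is unimodal, and its jumps are at most $\ell/k$ in size. Fix an even $C^\infty$ density $\rho$ supported on $[-1,1]$, write $\rho_\delta(x)=\rho(x/\delta)/\delta$, and put
$$f=v*\rho_\delta,\qquad \delta=(B/k)^{1/\alpha}.$$
For fixed $B$ and large $k$ we have $\delta\le1/(4k)$, and $f$ is a density of the required kind. Also $|f-F|\le2\ell/k$ and $|(f-F)'|\le C\ell/(k\delta)$. It follows that
$$[f-F]_\alpha\le C\ell/(k\delta^\alpha)=C\ell/B.$$
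Fix $B$ so that this is less than $\varepsilon$.

Let $g=f-v$. It vanishes except within $\delta$ of the edges $t_j=j/k$. The integral of $|g|$ near each edge is at most $\ell\delta/k$, and $\int|g|\le\ell\delta$. Since bin averages give the best $L_2$ approximation by step functions,

$$H_n(M_k)\le\|g\|^2+k/n,\qquad \|g\|^2\le\ell^2\delta/k.\tag{4.2}$$

On $[t_{j-1}+\delta,t_{j+1}-\delta]$, the density $f$ moves monotonically between the two levels of $v$ adjacent to $t_j$, passing their midpoint at $t_j$. Thus $|g(x)|$ is the distance from $f(x)$ to this pair of levels.

Take any mesh $M$ of width $s\le1/(8k)$. Each of its bins $I$ lies in one of the intervals just described. Let $\zeta$ be the distance from the value of $Af$ on $I$ to the corresponding pair of levels. The triangle inequality gives $|f-Af|\ge\big||g|-\zeta\big|$ on $I$, so
$$\int_I(f-Af)^2\ge\int_Ig^2-\frac1s\Big(\int_I|g|\Big)^2.$$
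Summing over bins yields $\|f-Af\|^2\ge\|g\|^2-\ell^2\delta^2/(ks)$.

Let $k$ be the least integer with $k^{1+2/\alpha}\ge2\ell^2B^{2/\alpha}n$. Then $\ell^2\delta^2/k\le1/(2n)$, and
$$H_n(M)-H_n(M_k)\ge\frac1n\Big\{\frac1{2s}-k-\|f\|^2\Big\}\ge\frac{3k-\|f\|^2}{n}.$$
This is positive for large $n$ and does not depend on $M$. ∎

*Proof of Theorem 1.* For (a), put $s_0=\{3K(N+1)\}^{-1/\alpha}$, which is at most $h/3$. Choose $J$ so that $s_0/2\le s\le s_0$. Lemma 1 and (4.1) give $ns_0^2\le72(N+1)$, which is the assertion.

For (b), slightly contract and smooth the triangular density to obtain a starting density $F$ with $[F]_\alpha\le\sup|F'|<5$. Apply Lemma 2.

For (c), apply Lemma 2 repeatedly, starting from $F_0=F$. At stage $i$, first choose $\varepsilon_i$. Then choose $n_i>n_{i-1}$ so large that the resulting density $F_i$, with $[F_i-F_{i-1}]_\alpha<\varepsilon_i$, has a gap at $(n_i,k_i)$ where
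$$8k_i+2\le\gamma_{n_i}n_i^{\alpha/(\alpha+2)}.$$
For functions vanishing outside $[0,1]$, the seminorm $[\cdot]_\alpha$ dominates the uniform and $L_2$ norms. We may therefore make the $\varepsilon_i$ decrease so quickly that $\sum\varepsilon_i<5-[F]_\alpha$ and each gap survives the sum of all later perturbations. The uniform limit of the $F_i$ is a unimodal density in $\mathcal H(\alpha,K)$ with all these gaps. ∎

## 5. FREQUENCY POLYGONS OF SQUARE-INTEGRABLE DENSITIES

The operator $T$ is not a projection, and splitting bins can increase its bias. We instead compare the optimal mesh with a random finer one, using a Fourier representation in the manner of Watson and Leadbetter (1963). Let $\hat g$ denote the unitary Fourier transform, and let $S(t)=\sin(t/2)/(t/2)$. All constants in this section are absolute.

**Lemma 3.** For real $J\ge1$, choose a mesh of width $s/J$, where $s$ has density $\frac54s^{1/4}$ on $(0,1)$. Given the width, choose the origin uniformly over one bin. Then $E(J/s)=5J$, and
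$$E\|f-Tf\|^2=\int\mu(t/J)|\hat f(t)|^2\,dt,$$
where $0\le\mu(t)\le Ct^4$ and $1-\mu(t)\ge c(1+|t|)^{-5/4}$.

The proof is in the Appendix.

*Proof of Theorem 2(a).* An affine change of variable multiplies every IMSE by the same factor. We may thus suppose that the optimal bins are $[j-1,j)$ and that their probabilities $f_j$ vanish unless $1\le j\le N$. Put
$$u=Tf,\qquad r=f-u,\qquad R(x)=\int_{-\infty}^xr,$$
$$d_j=f_{j-1}-2f_j+f_{j+1},\qquad a=\Big(\sum d_j^2\Big)^{1/2}.$$
Then $\|u\|\le1$ and $a\le4$. The integral of $u$ over bin $j$ is $f_j+d_j/8$, so

$$R(j)-R(j-1)=-d_j/8.\tag{5.1}$$

*Step 1: optimality controls $r$ at every scale.* Write $\mu_J=\mu(t/J)$. Comparison with the random mesh of Lemma 3 gives
$$\int|\hat r|^2\le\int\mu_J|\hat r+\hat u|^2+4J/n.$$
For $0\le\mu<1$ and complex $x,y$,
$$\mu|x+y|^2\le\frac{1+\mu}2|x|^2+\frac{2\mu}{1-\mu}|y|^2.$$
Consequently
$$\int(1-\mu_J)|\hat r|^2\le4\int\frac{\mu_J}{1-\mu_J}|\hat u|^2+8J/n.$$

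Lemma 3 implies $\mu(t)/\{1-\mu(t)\}\le Ct^4(1+|t|)^{-11/4}$. The distribution $u''$ has masses $d_j$ at the bin centers. Therefore $t^4|\hat u(t)|^2$ has period $2\pi$ and integral $a^2$ over each period. Summing over periods, we obtain

$$W(J):=\int(1+|t|/J)^{-5/4}|\hat r(t)|^2dt\le C\Big(\frac{a^2}{J^3}+\frac Jn\Big),\qquad J\ge1.\tag{5.2}$$

*Step 2: from smoothed values to bin edges.* Let $g_J$ denote the centered moving average of a function $g$ over a window of length $1/J$. Its Fourier multiplier is $S(t/J)$, so $\|r_J\|^2\le CW(J)$. Let $Y_J$ be the sequence $Y_J(j)=R(j)-R_J(j)$, and let $|Y_J|$ be its $\ell_2$ norm.

Set $y=R_{2J}-R_J$. Both $|S(t/2)-S(t)|$ and $|S(t/2)-S(t)|/|t|$ are at most $C/(1+|t|)$. Hence $\|y'\|^2\le CW(J)$ and $\|y\|^2\le CJ^{-2}W(J)$. Sum the elementary inequality
$$y(j)^2\le\int_j^{j+1/J}\{2Jy^2+2J^{-1}(y')^2\}$$
over $j$ to get

$$|Y_J-Y_{2J}|^2\le CW(J)/J\le C(a^2J^{-4}+1/n).\tag{5.3}$$

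At the finest scales we use the nonnegativity of $f$. Put $z=f+u=r+2u$, so that $z\ge|r|$. Whenever $|x-j|\le1/(2J)$,
$$|Y_J(j)|\le\int_{j-1/(2J)}^{j+1/(2J)}z\le\frac2J\,z_{J/2}(x).$$
Square, average over these $x$, and sum over $j$. For $J\ge n$ this gives
$$|Y_J|^2\le\frac4J\|z_{J/2}\|^2\le\frac CJ\{W(J/2)+1\}\le\frac Cn.$$

Any $J\ge1$ reaches or exceeds $n$ after at most $C\log n$ doublings. By (5.3) and the triangle inequality,

$$|Y_J|\le C(aJ^{-2}+n^{-1/2}\log n),\qquad J\ge1.\tag{5.4}$$

*Step 3: a bound on $a$.* Rewrite (5.1) as

$$-\frac{d_j}8=\int_{j-1}^jr_J+Y_J(j)-Y_J(j-1).\tag{5.5}$$

Taking $\ell_2$ norms and using (5.2) and (5.4), we find
$$a\le C\{aJ^{-3/2}+(J/n)^{1/2}+n^{-1/2}\log n\}.$$
If $J$ is a sufficiently large absolute constant, the first term can be absorbed on the left. Thus $a\le Cn^{-1/2}\log n$. Now take $J=(\log n)^{1/2}$ in (5.2) and (5.4):

$$\|r_J\|\le Cn^{-1/2}(\log n)^{1/4},\qquad |Y_J|\le Cn^{-1/2}\log n.\tag{5.6}$$

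*Step 4: bounded support forces curvature.* This step plays the role of (2.3). Let $q_j=j(N+1-j)$ for $0\le j\le N+1$, and let $q_j=0$ otherwise. Its second difference is $-2$ wherever $f_j\ne0$, so $\sum q_jd_j=-2$. Moreover, $\sum q_j^2\le CN^5$ and $\sum(q_{j+1}-q_j)^2\le CN^3$.

Multiply (5.5) by $q_j$, sum by parts, and apply (5.6):
$$\tfrac14\le Cn^{-1/2}\{N^{5/2}(\log n)^{1/4}+N^{3/2}\log n\}.$$
Hence either $N^5\ge cn(\log n)^{-1/2}$ or $N^3\ge cn(\log n)^{-2}$. The second alternative implies the first, with a different constant. ∎

## 6. FREQUENCY POLYGONS WITH FEW BINS

The logarithm in (5.4) arose from adding contributions at many scales near the bin edges. We now show that these contributions can all have the same sign.

A frequency polygon ordinarily flattens a triangular peak. We move a little probability across the two nearest edges so that one particular mesh reproduces the peak exactly. The transfer is spread over many scales, so that the gain from resolving it with a finer mesh does not pay for the added variance.

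**Lemma 4.** Let $0<\alpha<1$ and $1\le p<2$. Let $F\in\mathcal F$ have a Lipschitz derivative and be positive on $[\frac14,\frac34]$. For each large $n$ there is a density $f$ of the same kind whose frequency polygon has a gap at $(n,k)$ for some $k\le Cn^{1/5}(\log n)^{-1/10}$. Here $C$ depends only on $F$, $\alpha$, and $p$, and $\|f-F\|_*\to0$ as $n\to\infty$.

*Proof.* For a large integer $k$ and a constant $B\ge1$, both to be chosen, put
$$h=\frac1k,\qquad \eta=\frac{1-\alpha}4\Big(\frac1p-\frac12\Big),\qquad L=\lceil\eta\log_2k\rceil,\qquad\delta=2^{-L},\qquad\lambda^2=Bh^4L^{3/2}.$$
The constants in the estimates below do not depend on $B$, $k$, or $n$.

*Step 1: construction.* Fix an odd $C^\infty$ function $\psi_0$ supported on $\frac18\le|y|\le\frac14$, with $\int_0^\infty\psi_0=\frac18$. Define
$$\psi(y)=\frac1L\sum_{i=1}^L2^i\psi_0(2^iy).$$
This function is odd and vanishes for $|y|\ge\frac18$, and $\int_0^\infty\psi=\frac18$. The summands do not overlap, so

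$$|\psi(y)|\le\frac C{L|y|},\qquad\|\psi\|^2\le \frac C\delta,\qquad|\psi^{(i)}|\le C\delta^{-1-i}\quad(i=0,1,2).\tag{6.1}$$

Let $\Lambda(x)=(1-|x|)_+$ and $G(x)=-\psi(|x|-\frac12)$. On the unit bins centered at $-1,0,1$, the integrals of $\Lambda$ are $\frac18,\frac34,\frac18$. Those of $\Lambda+G$ are $0,1,0$. For this mesh, therefore,

$$T(\Lambda+G)=\Lambda.\tag{6.2}$$

Choose $m=2\lceil k^\alpha\rceil$ bin centers $x_1,\dots,x_m$ of $M_k$ in $[\frac13,\frac23]$, at least $3h$ apart. Put $\theta=mh$ and $b=\lambda\theta^{-1/2}$, and define
$$V(x)=b\sum_i(-1)^i\Lambda\Big(\frac{x-x_i}h\Big),\qquad\Gamma(x)=b\sum_i(-1)^iG\Big(\frac{x-x_i}h\Big).$$
Let $f^\circ=F+V+\Gamma$. Obtain $f$ from $f^\circ$ by replacing $\Lambda$ with $\Lambda*\rho_\delta$ in $V$, where $\rho$ is as in Lemma 2. The alternating signs give $\int f=1$.

The function $f-F$ is $C^\infty$. It is supported on a subset of $[\frac14,\frac34]$ of measure at most $3\theta$, and it satisfies
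$$|(f-F)^{(i)}|\le CB^{1/2}h^{2-i}L^{3/4}\theta^{-1/2}\delta^{-3},\qquad i=0,1,2.$$
Since $\theta\asymp h^{1-\alpha}$ and $\delta\asymp h^\eta$,
$$\|f-F\|_*\le CB^{1/2}L^{3/4}\theta^{-1/2}\delta^{-3}(h^{1-\alpha}+\theta^{1/p})\le CB^{1/2}L^{3/4}h^\eta.$$
This tends to zero as $k\to\infty$. In particular, $f$ is eventually a density of the required kind.

*Step 2: the bias on $M_k$.* For any mesh of width at most $h$, write
$$f^\circ-Tf^\circ=\Gamma+e+w,\qquad e=F-TF,\qquad w=V-T(V+\Gamma).$$
The operator $T$ is local and reproduces linear functions. Hence $\|e\|\le Ch^2$, and $e$ has Lipschitz constant at most $Ch$. By (6.1) and the oddness of $\psi$,

$$|\langle\Gamma,e\rangle|\le Cmbh^3/L\le C\lambda h^2/L.\tag{6.3}$$

We also have $\|f-f^\circ\|\le C\lambda\delta^{3/2}$ and $\|f^\circ-Tf^\circ\|\le C\lambda\delta^{-1/2}$. Replacing $f^\circ$ by $f$ thus changes the integrated squared bias by at most $C\lambda^2\delta$, uniformly over these meshes.

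Put $\Delta=h^4+\lambda h^2/L+\lambda^2\delta$. On $M_k$, identity (6.2) gives $w=0$. Therefore

$$P_n(M_k)\le\|\Gamma\|^2+C\Delta+\frac2{3nh}.\tag{6.4}$$

*Step 3: the bias on finer meshes.* Let $M$ have width $h/J$, with real $J\ge8$, and any origin. We claim that

$$\|w\|^2\ge\frac{\lambda^2}{256J^3},\qquad|\langle\Gamma,w\rangle|\le\frac{C\lambda J^{1/2}}L\|w\|.\tag{6.5}$$

Work near one $x_i$, taking it as origin and measuring length in units of $h$ and height in units of $(-1)^ib$. The mesh width becomes $s=1/J$.

For $|x|\le s/8$, the value of $T(\Lambda+G)$ at $x$ is a convex combination of averages over bins inside $[-\frac38,\frac38]$. There $\Lambda+G=1-|x|$, and each such average is at most $1-s/4$. So $w\ge s/8$ on an interval of length $s/4$. Restoring units and summing over $i$ proves the first inequality, because $mb^2h=\lambda^2$.

For the second inequality, let $y$ be the displacement from either of the points $\pm\frac12$, and let $\nu$ be the $L_2$ norm of $w$ on $|y|\le\frac14$. On this interval $\Lambda$ is linear, so $w$ is continuous and piecewise linear, with knots $s$ apart. Every piece meeting $[-s,s]$ lies entirely in the interval. Its slope is thus at most $\sqrt{12}\,s^{-3/2}\nu$ in size. By oddness, (6.1), and the Cauchy–Schwarz inequality,
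$$\Big|\int\psi w\Big|\le\int_{|y|\le s}|\psi(y)|\,|w(y)-w(0)|\,dy+\int_{|y|>s}|\psi w|\le\frac{C\nu}{Ls^{1/2}}.$$
Restore units and apply the Cauchy–Schwarz inequality to the sum over the $2m$ disjoint intervals. This proves (6.5).

We have $\|e+w\|^2\ge\frac12\|w\|^2-\|e\|^2$ and, by (6.5), $2|\langle\Gamma,w\rangle|\le\frac14\|w\|^2+C\lambda^2J/L^2$. Together with (6.3), these give

$$P_n(M)\ge\|\Gamma\|^2+\frac{\lambda^2}{1024J^3}-\frac{C_1\lambda^2J}{L^2}-C\Delta+\frac{2J}{3nh}-\frac{\|f\|^2}n.\tag{6.6}$$

*Step 4: choice of parameters.* For large $k$ we have $h\|f\|^2\le\frac23$. Subtracting (6.4) from (6.6) and using $J\ge8$, we obtain
$$P_n(M)-P_n(M_k)\ge\frac{\lambda^2}{1024J^3}+J\Big(\frac1{2nh}-\frac{C_1\lambda^2}{L^2}\Big)-C_2\Delta,$$
where we may take $C_2\ge1$.

Set $B=2048C_2$, and let $k$ be the least integer with $k^5L^{1/2}\ge2(C_1+1)Bn$. Then $k\asymp n^{1/5}(\log n)^{-1/10}$, and the expression in parentheses is at least $\lambda^2/L^2$. For every $J$ we have $\max(J^{-3},JL^{-2})\ge L^{-3/2}$. The first two terms therefore sum to at least $Bh^4/1024=2C_2h^4$. Finally,
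$$\Delta=h^4(1+B^{1/2}L^{-1/4}+BL^{3/2}2^{-L})=h^4\{1+o(1)\}.$$
For large $n$, then, $P_n(M)-P_n(M_k)\ge h^4/2$ for every such $M$. ∎

*Proof of Theorem 2(b) and (c).* For (b), apply Lemma 4 with $F=f_*$. For (c), repeat the induction used for Theorem 1(c), starting from $f_*$, with Lemma 4 in place of Lemma 2 and $\sum\varepsilon_i<\varepsilon$. The norm $\|\cdot\|_*$ is complete on the functions concerned and dominates the uniform and $L_2$ norms. The limit is therefore a density within $\varepsilon$ of $f_*$ that retains every gap. ∎

## 7. DENSITIES THAT OBEY THE CLASSICAL BOUNDS

*Proof of Theorem 3.* In both cases the optimal width tends to zero. For the polygon this follows from Theorem 2(a). For the histogram, suppose that $N\le N_0$ along a subsequence. Then $1/N_0\le h\le1$, and one fixed $J$ satisfies the hypothesis of Lemma 1 throughout. That lemma contradicts (4.1) for large $n$.

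For smooth compactly supported $g$, Taylor expansion gives the familiar limits
$$h^{-2}\|g-Ag\|^2\to\tfrac1{12}\|g'\|^2,\qquad h^{-4}\|g-Tg\|^2\to\tfrac{49}{2880}\|g''\|^2$$
as $h\to0$, uniformly in the origin (compare Scott 1979, 1985). The operators are local and reproduce constants and linear functions, respectively. Thus $\|g-Ag\|\le Ch\|g'\|$ and $\|g-Tg\|\le Ch^2\|g''\|$. By approximation, the limits hold for $f$ whenever the relevant derivative is in $L_2$. The optimal widths then satisfy
$$nh^3\to\frac6{\|f'\|^2},\qquad nh^5\to\frac{480}{49\|f''\|^2},$$
respectively, and (2.3) gives both conclusions.

It remains to treat the histogram when $f'\in L_1\setminus L_2$. Let $Uf'$ be the step function whose value on each bin is the average of $f'$ against the symmetric triangular density on that bin. Halving the bins gives $|A'f-Af|=\frac h4|Uf'|$, so (4.1) implies
$$nh^3\|Uf'\|^2\le32.$$
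The operators $U$ have $L_1$ norm at most 2, and $Ug\to g$ in $L_1$ as $h\to0$ for continuous compactly supported $g$. Hence $Uf'\to f'$ in $L_1$. Fatou's lemma now forces $\|Uf'\|\to\infty$. Thus $nh^3\to0$ and $N/n^{1/3}\to\infty$. ∎

## 8. INEFFICIENCY DUE TO THE CLASSICAL BOUND

For histograms, insisting on the classical number of bins can change the order of the error. Define
$$Q_n(f)=\frac{\inf\{H_n(M):N\ge(2n)^{1/3}\}}{\min_MH_n(M)}.$$

**Theorem 4.** For fixed $0<\alpha<1$ and $K\ge5$, as $n\to\infty$,
$$\sup_{f\in\mathcal H(\alpha,K)}Q_n(f)\asymp n^{(1-\alpha)/(6\alpha+3)}.$$

*Proof.* Since $\|Af\|^2\le\sup f\le K$, every mesh has integrated variance at least $(N-2-K)/n$. The numerator of $Q_n$ is therefore at least $cn^{-2/3}$. Use the density constructed in Lemma 2, starting from $[F]_\alpha<5$, but take $k=\lceil n^{\alpha/(2\alpha+1)}\rceil$. By (4.2), the denominator is at most $Cn^{-(\alpha+1)/(2\alpha+1)}$. This proves the lower bound.

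Conversely, let $M$ be optimal for any $f\in\mathcal H(\alpha,K)$. We have $\|f-Af\|\ge\|A'f-Af\|$. Lemma 1, with $s$ chosen as in Theorem 1(a), thus gives
$$H_n(M)\ge cN^{-1-1/\alpha}+(N-2-K)/n\ge cn^{-(\alpha+1)/(2\alpha+1)}$$
for large $n$. If $N\ge(2n)^{1/3}$, then $Q_n(f)=1$. Otherwise, split the bins so that the reciprocal width lies between $(2n)^{1/3}$ and $2(2n)^{1/3}$. By (2.1), this adds at most $Cn^{-2/3}$ to the IMSE, and the upper bound follows. ∎

## 9. CONCLUSIONS

Roughness calls for more bins only when a finer mesh can resolve it at an acceptable cost in variance. Roughness concentrated at the edges of a coarse mesh can instead favor that mesh. Theorems 1 and 2 give the exact order of the largest such effect. They do not contradict the theorems of Terrell and Scott, which concern one smooth density as $n$ grows. They do show that, for exactly optimal meshes, the smoothness hypotheses cannot simply be dropped.

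The examples depend on alignment with the mesh and say nothing about error averaged over the origin. All the histogram results, and Theorem 2(b) and (c), remain true with the same proofs if only the meshes $M_k$ are allowed. The proof of Theorem 2(a) does use the freedom to vary width and origin. For the polygon we have located the optimum, but we claim no gain in the order of the error comparable to Theorem 4. The best constants in Theorems 1 and 2 remain to be found.

## APPENDIX: PROOF OF LEMMA 3

Direct integration gives $E(1/s)=5$. Consider first a mesh of width 1 with uniform origin and centers $m_j$. Let $\bar f$ be the centered unit moving average of $f$, and let $\Lambda(x)=(1-|x|)_+$. Then $Tf(x)=\sum_j\bar f(m_j)\Lambda(x-m_j)$. Averaging over the origin gives
$$E\langle f,Tf\rangle=\langle\bar f,f*\Lambda\rangle,\qquad E\|Tf\|^2=\tfrac23\|\bar f\|^2+\tfrac13\int\bar f(x)\bar f(x+1)\,dx.$$
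By Plancherel's theorem, $E\|f-Tf\|^2=\int\beta|\hat f|^2$, where
$$\beta(t)=1-2S(t)^3+S(t)^2(2+\cos t)/3.$$
This identity holds for all real $f\in L_2$, so the even continuous function $\beta$ is nonnegative. It is bounded, and Taylor expansion gives $\beta(t)\le Ct^4$. Rescaling proves the formula of the lemma with
$$\mu(t)=\tfrac54\int_0^1\beta(st)s^{1/4}\,ds,$$
and $0\le\mu(t)\le Ct^4$.

For the remaining bound, put $\sigma=(\sin x)/x$ and
$$\phi(x)=1-\beta(2x)=\sigma^2\big(2\sigma-1+\tfrac23\sin^2x\big).$$

1. For $0\le x\le1$, we have $\sigma\ge1-x^2/6\ge\frac56$ and $\frac23\sin^2x\ge x^2/3$. Hence $\phi\ge\sigma^2\ge\frac23$.
2. For $1\le x\le2$, the factor in parentheses is at least $\sin2-1+\frac23\sin^21>0$.
3. For $x\ge2$, the inequality $y(1-2y/3)\le\frac38$ with $y=\sin^2x$ gives $\phi(x)\ge-\frac38x^{-2}-2x^{-3}I(x>\pi)$.

For every $X\ge1$, therefore,
$$\int_0^X\phi(x)x^{1/4}dx\ge\tfrac8{15}-2^{-7/4}-\tfrac87\pi^{-7/4}>0.07.$$
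With $X=|t|/2$ we have
$$1-\mu(t)=\tfrac54X^{-5/4}\int_0^X\phi(x)x^{1/4}dx.$$
This is at least $\frac23$ for $X\le1$ and at least $0.07X^{-5/4}$ for $X\ge1$. ∎
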